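# ERROR-DRIVEN RANKING ALGORITHMS NEED MORE THAN A RANKING

Claude

*Autonomous unpublished manuscript*

Abstract — In the classical picture of error-driven learning, the learner remembers nothing but its current grammar. In Optimality Theory (OT), a grammar is a ranking of $n$ constraints. Yet the error-driven ranking algorithms known to be efficient remember more, namely strata (Tesar and Smolensky 1998) or numerical ranking values (Magri 2012). This paper shows that some such surplus is necessary. Consider the deterministic learners that store only a ranking and do not depend on the names of the constraints. On a basic family of errors, exactly one way of re-ranking is compatible with convergence: the offending constraint must drop to the very bottom. As a result, the best possible error-bound is exactly $2^{n-1}-1$, against $n(n-1)/2$ with strata. Randomization narrows this gap. Among the randomized rules under which only loser-preferring constraints can lose rank, the best possible bound on the expected number of errors is $n^{\Theta(\log n)}$.

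## 1. Introduction

1.1. **Learners that store only a grammar.** An error-driven learner holds a grammar and replaces it whenever it fails on a piece of data. Much of the appeal of this model lies in its frugality: the new grammar is computed from the old grammar and the offending datum alone (Wexler and Culicover 1980, Gibson and Wexler 1994, Niyogi and Berwick 1996). An OT grammar is a ranking, that is, a linear order of the constraints. Taken literally, an *error-driven ranking algorithm* (henceforth: EDRA) should therefore have the form (1). Call such an algorithm *ranking-only*.

(1) current ranking + current error $\longrightarrow$ next ranking

The EDRAs known to be efficient do not have this form. Tesar and Smolensky's (1998) Error-Driven Constraint Demotion (EDCD) maintains a *stratified hierarchy*, in which constraints can tie. The calibrated algorithm of Magri (2012) maintains numerical *ranking values*, following Boersma (1997). In both cases, two learners that use the same ranking can react differently to the same error.

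Tesar and Smolensky note that their learner searches a space larger than the space of grammars, and larger hypothesis spaces are known to help in other learning problems (Pitt and Valiant 1988). Magri (2012, §1.4) raises the corresponding cognitive question, whether the learner's parameters are rankings or numbers. He argues that demotion can be carried out combinatorially, while promotion calls for numbers because its amount has to be calibrated. That argument concerns one family of rules. It leaves open whether some other rule could learn efficiently on rankings alone. This paper takes up that question.

1.2. **Summary of the main results.** A re-ranking rule is *neutral* if it does not depend on the names of the constraints. The rules just mentioned are neutral. Apart from this symmetry, a deterministic rule may permute the ranking in any way, at any computational cost.

Say that an error *blames* a constraint if that constraint prefers the loser, all those below it prefer the winner, and all those above it have no preference. Section 3 proves a uniqueness theorem: every convergent neutral ranking-only EDRA answers a blame by moving the blamed constraint to the bottom, keeping the others in order (Theorem 1).

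Section 4 derives the cost. One consistent set of $n(n-1)/2$ data forces every such EDRA to make $2^{n-1}-1$ errors, and a simple rule never makes more (Theorem 2). Full neutrality is not needed for an exponential bound: a convergent rule that treats some $m$ constraints alike can be forced to make $2^{m-1}-1$ errors (Theorem 3).

Section 5 lets the learner toss coins. Call a rule *monotone* if only loser-preferring constraints can move to a lower position. There is a neutral monotone rule that makes $n^{O(\log n)}$ errors in expectation, and every neutral monotone rule makes $n^{\Omega(\log n)}$ in the worst case (Theorem 4).

Learning a linear order from counterexamples is easy when memory is unrestricted and each counterexample names a misordered pair: $\Theta(n\log n)$ errors are then necessary and sufficient (see Alon, Moran and Moran 2026). An OT error is less informative. It shows that a constraint is ranked too high without showing which other constraint it has to pass.

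1.3. **Implications for the parameterization of OT.** With thirty constraints, EDCD makes at most 435 errors. Every convergent deterministic neutral ranking-only EDRA can be forced to make 536,870,911. The state of an efficient deterministic neutral learner thus has to contain something besides its grammar.

This confirms Magri's view that rankings are the wrong parameters for the learner. But the line does not fall between promotion and demotion, because rankings are insufficient for both. What EDCD relies on is its strata.

1.4. **Implications for modeling acquisition paths.** EDRAs are used to model acquisition because they proceed by small steps. By Theorem 1, a convergent deterministic neutral ranking-only EDRA cannot always do so. Suppose that its ranking is correct except that the top two constraints are swapped. One error then suffices to send the second most important constraint of the language to the very bottom.

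## 2. Ranking-only EDRAs

2.1. **Basic description.** A *ranking* assigns $n\geq 2$ constraints to the *positions* $1,\dots,n$, with position 1 at the top. A piece of data is represented by an *elementary ranking condition* (ERC; Prince 2002). It marks each constraint as winner-preferring (W), loser-preferring (L) or even ($e$). A ranking makes an *error* on an ERC if the highest constraint that is not even is a loser-preferrer. Otherwise it is *consistent* with the ERC.

All the data are assumed to be consistent with a fixed *target* ranking. A constraint is *better* than another if the target ranks it higher. The words *above* and *below* always refer to the learner's current ranking. Unless stated otherwise, the target is $C_1\gg\dots\gg C_n$.

A ranking-only EDRA consists of an initial ranking and a *rule*, which maps a ranking and an ERC on which it errs to a new ranking. Rules are deterministic until Section 5. A *run* is a sequence of errors and updates on data consistent with one target. The EDRA *converges* if no run is infinite. Its *error-bound* is the greatest length of a run, over all targets and data streams. It is *efficient* if that bound is polynomial in $n$. These are the worst-case notions of Magri (2012).

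When an error occurs, all winner-preferrers lie below the highest loser-preferrer. Since the target is consistent with the ERC, one of them is better than every loser-preferrer. Hence (2) holds.

(2) At every error, the highest loser-preferrer has a better constraint below it.

2.2. **Neutrality.** A set $G$ of constraints is *interchangeable* for a rule if any renaming of the members of $G$, applied to the current ranking and the ERC, results in the same renaming of the updated ranking. The rule is *neutral* if the whole constraint set is interchangeable.

A neutral rule reads the entries of the ERC in the order of the current ranking, and on that basis chooses a permutation of the positions. Its initial ranking is immaterial to worst-case behavior, because the target can be renamed to suit it.

2.3. **Blames.** To *blame position* $i$, for $1\le i<n$, is to present the ERC (3), whose entries are listed in the order of the current ranking.

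(3) $\big[\ \underbrace{e\ \cdots\ e}_{i-1}\ \ \mathrm{L}\ \ \underbrace{\mathrm{W}\ \cdots\ \mathrm{W}}_{n-i}\ \big]$

The current ranking always errs on (3). The target is consistent with (3) exactly when the constraint in position $i$ has a better constraint below it. In that case the blame is called *legal*. Every sequence of legal blames is a run, and all the lower bounds in this paper use runs of this kind.

2.4. **Tesar and Smolensky's analysis.** For comparison, here is a version of EDCD, with ties resolved by refinement as in Boersma (2009). The learner stores a ranking cut into consecutive strata. Initially there is a single stratum.

(4) a. Move the highest loser-preferrer to the next stratum down, creating it if needed;
  b. reorder the constraints within each stratum in any way.

Constraint $C_k$ never gets beyond the $k$th stratum. In fact, when $C_k$ is moved, (2) provides some $C_h$ below it with $h<k$. By induction on time, $C_h$ lies in one of the first $h$ strata, and hence so does $C_k$ before the move. There are thus at most $0+1+\dots+(n-1)$ errors.

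Furthermore, no stratum is ever emptied. The best constraint in the strata $j,j+1,\dots$ always lies in stratum $j$, because by (2) it is never moved, and any newcomer to these strata enters stratum $j$. The strata can therefore be recorded with one bit for each pair of adjacent positions.

FACT 1 (after Tesar and Smolensky 1998). *A learner that stores a ranking and $n-1$ further bits can guarantee at most $n(n-1)/2$ errors.* ■

2.5. **Summary.** A ranking-only EDRA differs from this efficient learner by just $n-1$ bits of memory. The rest of the paper determines what their loss costs.

## 3. Only one response to a blame is convergent

3.1. **The idea of the analysis.** The obvious way to carry EDCD over to rankings is to demote the highest loser-preferrer just below the highest winner-preferrer. This rule does not converge. In (5), both blames are legal, because $C_1$ stays at the bottom.

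(5) $C_2\,C_3\,C_1\ \xrightarrow{\text{blame }1}\ C_3\,C_2\,C_1\ \xrightarrow{\text{blame }1}\ C_2\,C_3\,C_1$

In general, any position above the best constraint can be legally blamed, and so can the position of the worst constraint unless it is last. Following just these two constraints turns out to rule out every response but one.

A neutral rule answers a blame of position $i$ with a fixed permutation $\tau_i$: the constraint in position $p$ moves to position $\tau_i(p)$. Call a list of permutations $\tau_1,\dots,\tau_{n-1}$ *terminating* if it admits no infinite sequence of legal blames, from any ranking. A convergent neutral rule yields a terminating list. Let $\beta_i$ be demotion to the bottom, defined in (6).

(6) $\beta_i(p)=p$ for $p<i$; $\qquad\beta_i(i)=n$; $\qquad\beta_i(p)=p-1$ for $p>i$.

The claim is that every terminating list equals $\beta_1,\dots,\beta_{n-1}$. The proof is by induction on $n$. For $n=2$, the permutation $\tau_1$ cannot be the identity, so it is $\beta_1$. Now fix a terminating list with $n\geq3$, and assume the claim for $n-1$. Products of permutations are read from right to left.

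3.2. **Following the best and the worst constraint.** Write $\gamma=\tau_1$. Suppose that some cycle of $\gamma$ avoids position 1. If the best constraint is placed on that cycle, position 1 can be legally blamed forever. Hence $\gamma$ is a single cycle of length $n$.

Let $r(p)$ be the least number of applications of $\gamma$ that take position $p$ to position 1. Then $r$ is a bijection from the positions to $\{0,\dots,n-1\}$, with $r(1)=0$. Every $\tau_i$ satisfies the two conditions (7).

(7) a. $r(\tau_i(p))<r(p)$ for every $p>i$;
  b. $\tau_i(i)\neq i$.

Suppose that (7a) fails at $p$. Place the best constraint in position $p$ and blame position $i$. Then blame position 1 exactly $r(\tau_i(p))-r(p)$ times. These blames are legal, because the value of $r$ at the position of the best constraint stays at least $r(p)>0$. The best constraint is now back in position $p$, so the sequence can be repeated forever.

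If (7b) fails, place the worst constraint in position $i$. That position can then be legally blamed forever.

3.3. **Restoring the best constraint to the top.** Let $i\geq2$. Start with the best constraint in position 1 and blame position $i$. The update might dislodge the best constraint. Continue with any finite sequence of blames above it that leaves it in position 1. Call the overall permutation a *completion* of $\tau_i$. The added blames are legal however the other constraints are ordered.

Choose one completion for each $i=2,\dots,n-1$. These permutations fix position 1, so they form a list for the $n-1$ positions $2,\dots,n$. This list is terminating, since an infinite legal sequence for it would expand into one for the original list. The induction hypothesis applies, and the completions were arbitrary. Therefore (8) holds.

(8) Every completion of $\tau_i$ equals $\beta_i$.

One completion consists of blaming position 1 exactly $t_i=r(\tau_i(1))$ times. It yields (9).

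(9) $\gamma^{t_i}\tau_i=\beta_i$ for $i=2,\dots,n-1$.

Suppose that $t_i\geq2$. In this completion, the best constraint then visits at least two positions other than 1, and so at some moment it is below position 2. Say that this happens after $j$ blames of position 1. At that moment, blame position 2 instead, and then finish with the required number $j'$ of blames of position 1. This is another completion, so (8) and (9) give

$$\gamma^{j'}\tau_2\,\gamma^{j}\tau_i=\gamma^{t_i}\tau_i .$$

It follows that $\tau_2$ is a power of $\gamma$, and by (9) so is $\beta_2$. But a power of an $n$-cycle that fixes a position is the identity, whereas $\beta_2$ fixes position 1 and is not the identity. Hence each $t_i$ is 0 or 1.

For $p>i$, equation (9) says that $\tau_i(p)=\gamma^{-t_i}(p-1)$. Condition (7a) thus becomes (10).

(10) For all $p>i\geq2$:
  a. if $t_i=0$, then $r(p-1)<r(p)$;
  b. if $t_i=1$, then $\big((r(p-1)+1)\bmod n\big)<r(p)$.

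3.4. **Uniqueness.** Suppose that $t_2=1$. Let $u$ be the position with $r(u)=n-2$. Since $n\geq3$, we have $u\geq2$. If $u<n$, then (10b) with $i=2$ and $p=u+1$ gives $n-1<r(u+1)$, which is impossible. So $r(n)=n-2$.

The position $v=\gamma^{-1}(n)$ then has $r(v)=n-1$, and in particular $2\le v\le n-1$. If $t_v=0$, then (10a) gives $n-1<r(v+1)$, which is impossible. If $t_v=1$, then (9) gives $\tau_v(v)=\gamma^{-1}(n)=v$, contrary to (7b). We conclude that $t_2=0$.

By (10a), we now have $r(2)<r(3)<\dots<r(n)$. Hence $r(p)=p-1$ for every $p$, which means that $\gamma=\beta_1$. If some $t_i$ were 1, then (10b) with $p=n$ would read $n-1<n-1$. So every $t_i$ is 0, and (9) gives $\tau_i=\beta_i$. This completes the induction.

THEOREM 1. *The only list of permutations that can be terminating is $\beta_1,\dots,\beta_{n-1}$. In particular, a convergent neutral ranking-only EDRA answers every blame by moving the blamed constraint to the bottom and keeping the other constraints in order.* ■

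The theorem also restricts the response to all other errors. Suppose that on some pattern of entries, the rule moves a winner-preferrer from position $p$ to a position $q\geq p$. Necessarily $p\geq2$. With the best constraint in position $p$, that pattern is consistent with the target. After the update, $q-p$ blames of position 1 return the best constraint to position $p$, and the process can be repeated forever.

FACT 2. *Every update of a convergent neutral ranking-only EDRA moves every winner-preferrer to a strictly higher position.* ■

3.5. **Summary.** With ranking values, a whole interval of promotion amounts yields convergence (Magri 2012). With rankings alone, convergence leaves no choice at all in the response to a blame.

## 4. Convergence costs exponentially many errors

4.1. **One set of data that is hard for every rule.** For $1\le h<k\le n$, let $\mathbf a_{h,k}$ be the ERC with an L for $C_k$, a W for $C_h$ and for each of $C_{k+1},\dots,C_n$, and $e$ elsewhere. These $n(n-1)/2$ ERCs are consistent with the target. The case $n=4$ is shown in (11).

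(11)

| | $C_1$ | $C_2$ | $C_3$ | $C_4$ |
|---|---|---|---|---|
| $\mathbf a_{1,2}$ | W | L | W | W |
| $\mathbf a_{1,3}$ | W | | L | W |
| $\mathbf a_{2,3}$ | | W | L | W |
| $\mathbf a_{1,4}$ | W | | | L |
| $\mathbf a_{2,4}$ | | W | | L |
| $\mathbf a_{3,4}$ | | | W | L |

In the run (12), rankings are written as strings of indices. Each error is a blame, so Theorem 1 dictates each update.

(12) $2341\xrightarrow{\mathbf a_{1,4}}2314\xrightarrow{\mathbf a_{1,3}}2143\xrightarrow{\mathbf a_{3,4}}2134\xrightarrow{\mathbf a_{1,2}}1342\xrightarrow{\mathbf a_{2,4}}1324\xrightarrow{\mathbf a_{2,3}}1243\xrightarrow{\mathbf a_{3,4}}1234$

The general pattern is (13), for any convergent neutral rule.

(13) Let $h<k\le n+1$, and suppose that the current ranking ends with $C_k\dots C_n\,C_h$. Then $2^{n-k+1}-1$ blames, all drawn from the ERCs above, turn this ending into $C_h\,C_k\dots C_n$ and leave the rest unchanged.

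For $k=n+1$ there is nothing to do. For $k\le n$, assume (13) for $k+1$. One application of it produces the ending $C_k\,C_h\,C_{k+1}\dots C_n$. Now $\mathbf a_{h,k}$ blames $C_k$, and the ending becomes $C_h\,C_{k+1}\dots C_n\,C_k$. A second application, with $k$ in the role of $h$, finishes the job. The number of errors is $2(2^{n-k}-1)+1$, as required.

Name the constraints so that the initial ranking is $C_2\dots C_n\,C_1$. Then (13) provides a run with $2^{n-1}-1$ errors.

This run can also be obtained from independent samples. Draw $\mathbf a_{h,k}$ with probability proportional to $K^k$, where $K=n^22^n$. When the run calls for $\mathbf a_{h,k}$, every other ERC on which the ranking errs has a smaller second index. So the next error is the intended one with probability at least $1-n^2/K$, and the entire run occurs with probability at least $1/2$.

4.2. **A matching upper bound.** Consider the neutral rule (14). Lists maintained in this way are familiar from the appearance records of automata theory (Gurevich and Harrington 1982).

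(14) Move the highest loser-preferrer to the bottom.

Let $d_k$ be the number of times $C_k$ is moved in a run. By (2), $d_1=0$. Once $C_k$ has been moved, it cannot be moved again until a better constraint has been moved below it. Thus $d_k\le1+d_1+\dots+d_{k-1}$, which gives $d_k\le2^{k-2}$ for $k\geq2$. The total is at most $2^{n-1}-1$.

THEOREM 2. *Every convergent neutral ranking-only EDRA makes $2^{n-1}-1$ errors on some stream drawn from a consistent set of $n(n-1)/2$ ERCs. The rule (14) never makes more than $2^{n-1}-1$ errors on any consistent data.* ■

The same number, with a similar Tower of Hanoi recursion, arises in Elizalde and Winkler's (2009) analysis of sorting by placement and shift. Their result concerns one procedure, which knows where each item belongs. Theorem 2 ranges over all neutral rules, and the target is unknown.

4.3. **Rules that distinguish among constraints.** One might want a rule to treat, say, markedness and faithfulness constraints differently. So consider a convergent ranking-only EDRA for which only some set $G$ of $m\geq2$ constraints is interchangeable. Restrict attention to the targets that rank $G$ on top, in any order, and the remaining constraints underneath, in one fixed order.

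To *tidy* a ranking, repeatedly blame the highest constraint outside $G$ that has a better constraint below it, until there is none. These blames are legal for all the targets considered, and do not depend on which one is chosen. At the end, $G$ fills the first $m$ positions and the other constraints are in their fixed order. Call such a ranking *tidy*. By convergence, tidying the initial ranking leads to a tidy ranking $\sigma$.

For $i<m$, blame position $i$ of $\sigma$ and then tidy. The blame is legal for some target, so this tidying also ends. Let $\tau_i$ be the resulting permutation of the first $m$ positions. Since $G$ is interchangeable, the same operation produces the same permutation from every tidy ranking.

By choosing the target, the members of $G$ can be made to stand in any order of merit in $\sigma$. The list $\tau_1,\dots,\tau_{m-1}$ is therefore terminating. By Theorem 1, it consists of the demotions to position $m$. The run of Subsection 4.1 can thus be carried out on $G$, with a tidying after each step.

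THEOREM 3. *If some $m$ constraints are interchangeable for a convergent ranking-only EDRA, then its error-bound is at least $2^{m-1}-1$.* ■

4.4. **Summary.** Ranking-only EDRAs can converge, but the neutral ones cannot be efficient. The same holds for rules that sort the constraints into a fixed number of types. For a rule to be efficient, no more than $O(\log n)$ constraints could be interchangeable with one another.

## 5. Randomized rules make quasi-polynomially many errors

5.1. **Randomized and monotone rules.** A *randomized* rule draws the next ranking from a distribution that depends only on the current ranking and ERC. It is neutral if renaming the constraints renames that distribution. The target is fixed in advance, while each ERC may be chosen in view of the run so far. The error-bound is now the supremum of the expected number of errors.

A rule is *monotone* if no constraint other than a loser-preferrer ever moves to a lower position. This covers all demotion-only rules, and also rules that promote a winner-preferrer by exchanging it with a loser-preferrer. It corresponds to the usual requirement that only loser-preferrers have their ranking values decreased. The lower bound below uses monotonicity only on blames, where Theorem 1 shows it to be unavoidable in the deterministic case.

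5.2. **A rule with rare long demotions.** A demotion that is too short may achieve nothing, as in (5). One that is too long destroys an order already learned, as in (12). A learner with memory could try short demotions first and count its failures. The rule below imitates this by making longer demotions much less likely. Replacing a counter with rare random transitions is an old idea in finite-memory inference (Hellman and Cover 1970).

Let $H=\lceil\log_2n\rceil$. For $k=0,\dots,H$, divide the positions from the top into *cells of level* $k$, each consisting of $2^k$ consecutive positions, except that the last one may be shorter. Let $\varepsilon=1/(32n^6)$.

(15) For $k=1,\dots,H$, with probability $\varepsilon^k$ move the highest loser-preferrer to the last position of its cell of level $k$, keeping the other constraints in order. With the remaining probability, do nothing.

This rule is neutral and monotone.

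5.3. **A quantity that decreases on average.** For $1\le c<n$, let *cut* $c$ be the boundary between positions $c$ and $c+1$. Its *level* is the least level at which these two positions share a cell. Let $C_j$ be the best constraint below cut $c$, and let $p$ be its position. Define $\varphi_c$ and $\Phi$ as in (16), where $A=4n^3$.

(16) $\varphi_c=n(n-j)+(p-c),\qquad \Phi=\sum_c A^{\mathrm{level}(c)}\varphi_c$

We have $0<\varphi_c<n^2$, and therefore $0<\Phi<n^3A^H$.

Consider an error with highest loser-preferrer $x$. By (2), there are better constraints below $x$. Let $y$ be the lowest of them. Any demotion of $x$ satisfies (17).

(17) a. If $x$ does not cross cut $c$, then $\varphi_c$ does not increase.
  b. If $x$ crosses cut $c$ and $y$ was below that cut, then $\varphi_c$ decreases by at least 1.

In case (17a), the set of constraints below the cut is unchanged. Its best member is not $x$, and so does not move down. In case (17b), the best constraint below the cut is better than $x$, and it moves up by one position provided that $x$ lands at or beyond it. If it stays below the cut, $\varphi_c$ drops by 1. If it crosses the cut, $j$ increases, and the loss of $n$ in the first term of $\varphi_c$ exceeds any gain in the second.

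The proviso matters: if $x$ lands above that best constraint, $\varphi_c$ is simply unchanged. So (17b) is to be read as follows. The quantity $\varphi_c$ never increases, and it decreases by at least 1 whenever $x$ passes $y$, since $x$ then passes every better constraint below it.

Let $k$ be the least level at which $x$ and $y$ share a cell. There are three cases, according to the level $l$ of the demotion.

- If $l<k$, then $x$ stays above $y$, so $\Phi$ does not increase.
- If $l=k$, then $x$ passes $y$ and crosses the cut of level $k$ inside their common cell, which lay between them. All other cuts crossed have lower levels. So $\Phi$ changes by at most $-A^k+n^3A^{k-1}=-\frac34A^k$.
- If $l>k$, all cuts crossed have level at most $l$, so $\Phi$ increases by at most $n^3A^l$.

Since $\varepsilon A=1/(8n^3)$, the expected change of $\Phi$ at each error is bounded as in (18).

(18) $(\varepsilon A)^k\Big(-\tfrac34+n^3\sum_{d\geq1}(\varepsilon A)^d\Big)\ \le\ -\tfrac12(\varepsilon A)^k\ \le\ -\tfrac12(\varepsilon A)^H$

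The quantity $\Phi$ starts below $n^3A^H$ and stays positive. Summing (18) over the first $T$ errors and letting $T$ grow gives the following bound.

FACT 3. *The rule (15) makes at most $2n^3(32n^6)^{\lceil\log_2n\rceil}$ errors in expectation on any consistent data.* ■

5.4. **No monotone rule does much better.** Suppose that a very good constraint is hidden at a random place in a stretch of $\ell$ positions. To bring it up, the learner needs about $\ell/2$ demotions that reach the stretch. Some of these overshoot, and each overshoot creates a smaller problem of the same kind further down. Over about $\log n$ scales, the factors $\ell$ multiply to $n^{\Omega(\log n)}$.

The learner can resist by making overshoots rare at each scale. But these small probabilities multiply as well, and demotions to the very bottom then become too rare to fetch a constraint from there. The Appendix makes this trade-off precise and proves the following fact.

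FACT 4. *Let $n\geq32$, and let $m$ be the largest integer with $4^{m+1}\le n/2$. Every neutral monotone randomized ranking-only EDRA has error-bound at least $2^{m(m-1)/3}$.* ■

Since $m=\frac12\log_2n-O(1)$, Facts 3 and 4 combine as follows.

THEOREM 4. *The best error-bound of a neutral monotone randomized ranking-only EDRA is $n^{\Theta(\log n)}$. More precisely, it lies between $n^{(1/12-o(1))\log_2n}$ and $n^{(6+o(1))\log_2n}$.* ■

5.5. **Summary.** Coin tosses reduce the error-bound from exponential to quasi-polynomial. For monotone rules, and in particular for all demotion-only rules, they cannot make it polynomial.

## 6. Conclusion

This paper has asked whether an efficient OT learner can get by with its current grammar as its only memory. The answers for neutral learners are collected in (19).

(19)

| Memory | Rules | Error-bound |
|---|---|---|
| a ranking | all deterministic rules | at best exactly $2^{n-1}-1$ |
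| a ranking | randomized monotone rules | at best $n^{\Theta(\log n)}$ |
| a ranking and $n-1$ bits | EDCD | $n(n-1)/2$ |

Strata and ranking values thus do work that none of these re-ranking rules can do without them.

The bounds concern the worst case, as is standard for EDRAs, and say nothing about typical data. Two cases also remain open. The lower bound of Theorem 4 has not been proved for randomized rules that are not monotone. And Theorem 3 does not exclude an efficient rule that treats nearly every constraint differently, using their names to encode information in the ranking.

## Appendix

This Appendix proves Fact 4. Fix a neutral monotone randomized rule whose error-bound $M$ is finite. By neutrality, $M$ bounds the expected number of errors from any ranking. In particular, any procedure that makes only legal blames ends with probability one. Logarithms are in base 2.

A.1. **Responses to blames.** A blame of position $i$ applies a random permutation $\tau_i$, drawn independently of the past, with $\tau_i(p)\le p$ for all $p\neq i$. Say that the blamed constraint *lands* at $\tau_i(i)$. Since no other constraint moves down, the positions above $i$ and those below the landing position are unaffected. For each cut that the blamed constraint crosses, exactly one constraint crosses it upwards.

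Let $f_i(d)$ be the probability that $\tau_i(i)\geq i+d$. This is non-increasing in $d$. If the best constraint is in position $n$, then position $i$ can be legally blamed until some constraint lands at $n$. The expected waiting time is at most $M$, which gives (20).

(20) $f_i(d)\geq f_i(n-i)\geq 1/M$ whenever $i+d\le n$.

To *sort from position* $p$ is to keep blaming the highest legal position among $p,\dots,n-1$, until there is none. This puts the constraints in positions $p,\dots,n$ in target order and leaves the others in place.

A.2. **A chain of nested problems.** Fix an integer $s$ with $n/2<s\le n$. For $k=0,\dots,m$, let $a_k=s-4^{k+1}\geq1$. Let *block* $k$ consist of the $3\cdot4^k$ positions starting at $a_k$. Block $k-1$ begins right after block $k$, and all blocks lie above position $s$.

Among the constraints in positions $a_k,\dots,n$, call the best $3\cdot4^k$ *$k$-good* and the others *$k$-bad*. A ranking is *$k$-ready* if block $k$ contains all the $k$-good constraints except the best one, which therefore lies below the block. Define the numbers $V_k$ by (21).

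(21) $V_0=1,\qquad V_k=\dfrac{4^k-1}{2}\cdot\dfrac{f_{a_k}(4^{k+1})}{f_{a_k}(4^k)}\cdot V_{k-1}$

FACT 5. *For each $k=0,\dots,m$, there is a randomized strategy $T_k$ that forces at least $V_k$ errors in expectation from any $k$-ready ranking. It makes only legal blames, all at positions $a_k$ or lower. It uses the target only to compare the constraints in those positions with one another.* ■

*Proof.* The strategy $T_0$ blames position $a_0$ once. Let $k\geq1$, and assume that $T_{k-1}$ has been defined. Write $a=a_k$ and $\ell=4^k$, and say simply *block*, *good* and *bad*, omitting $k$. The first $\ell$ positions of the block are its *head*, and the other $2\ell$ are its *tail*. Let $x$ be the best of the good constraints. Initially, the block contains exactly one bad constraint, $z$.

*Hiding $x$.* If $z$ is in the lower half of the tail, let $P$ be the upper half of the tail. Otherwise, let $P$ be the lower half. Thus $P$ consists of $\ell$ positions, all on the same side of $z$. Choose $p\in P$ uniformly at random and sort from $p$. This puts $x$ in position $p$.

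If $P$ was above $z$, the good constraints now fill the block, and the bad ones follow in target order. If $P$ was below $z$, then $z$ has not moved. The good constraints fill the rest of the block and the first position after it, and the other bad ones follow in target order. In either case, (22) holds.

(22) Every position in $P$ holds a good constraint, and the position of each bad constraint is the same for all choices of $p$.

*The strategy.* Define the two operations (23).

(23) a. *Cleanup*: as long as a bad constraint is in the block, blame it. Then sort from $a_{k-1}$.
  b. *Round*: blame position $a$. If the blamed constraint lands at $s$ or lower, run $T_{k-1}$. Then perform a cleanup.

After hiding $x$, the strategy $T_k$ performs one cleanup. It then plays rounds for as long as $x$ is outside the head.

The first blame of each round is legal, because $x$ is below position $a$. When a cleanup starts, at most one good constraint is below the block, and a cleanup never moves a good constraint down. So there is at most one bad constraint in the block at any time. Blaming it is legal, because a good constraint is then below the block. After each cleanup, the good constraints fill the block and the bad ones follow in target order.

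We must check that $T_{k-1}$ is only called on $(k-1)$-ready rankings. Let $N=3\cdot4^{k-1}$. Before the round, block $k-1$ holds the best $N$ bad constraints. The blamed constraint is good and lands below block $k-1$. It thereby becomes the best constraint in positions $a_{k-1},\dots,n$, while exactly one bad constraint leaves these positions. The best $N-1$ of the bad constraints that remain were in block $k-1$ and have not moved down, so they are still there. The ranking is therefore $(k-1)$-ready.

*Counting rounds.* The operations (23) never compare two good constraints. This is also true of the calls to $T_{k-1}$, since only one good constraint is then in positions $a_{k-1},\dots,n$.

For the analysis, imagine continuing the rounds forever, whether or not their first blames are legal. All the other blames remain legal, so each round still ends with probability one. By (22), the resulting sequence of permutations is independent of $p$. Mark the $\ell$ constraints that occupy $P$ just after the hiding, and identify them by their positions at that moment. Given the sequence of permutations, $x$ is equally likely to be any of the marked constraints.

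Call a round *long* if the constraint blamed first lands outside the head. That constraint is the only good one that can move down during the round, and the head holds $\ell$ good constraints before and after. Hence a long round brings at most one new good constraint into the head, and any other round brings none. The initial cleanup brings at most one.

It follows that at most $t+1$ marked constraints reach the head before the $(t+1)$th long round. Let $L$ be the number of long rounds that $T_k$ actually plays. Then $\Pr(L\le t)\le(t+1)/\ell$, which gives (24).

(24) $\displaystyle \mathbb E[L]\ \geq\ \sum_{t=0}^{\ell-1}\Big(1-\frac{t+1}{\ell}\Big)=\frac{\ell-1}{2}$

Let $R$ be the total number of rounds played, so that $\mathbb E[R]\le M$. Whether a round is played is decided before its first permutation is drawn. Hence $\mathbb E[L]=f_a(\ell)\,\mathbb E[R]$. Since $s=a+4\ell$, the expected number of calls to $T_{k-1}$ is likewise $f_a(4\ell)\,\mathbb E[R]$. By (24), this is at least

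$$\frac{\ell-1}{2}\cdot\frac{f_a(4\ell)}{f_a(\ell)} .$$

Each call contributes at least $V_{k-1}$ errors in expectation, given the history before it. The total is thus at least $V_k$. □

A.3. **Choosing the location of the chain.** An $m$-ready ranking exists for each choice of $s$, so Fact 5 gives $M\geq V_m$. Since $(4^k-1)/2\geq4^{k-1}$, the definition (21) yields (25).

(25) $\displaystyle \log M\ \geq\ m(m-1)-D(s),\qquad\text{where}\quad D(s)=\sum_{k=1}^m\log\frac{f_{s-4^{k+1}}(4^k)}{f_{s-4^{k+1}}(4^{k+1})}$

Add up $D(s)$ over all integers $s$ with $n/2<s\le n$, and group the terms by the position $i=s-4^{k+1}$. The terms for a given $i$ have the form $\log\big(f_i(4^k)/f_i(4^{k+1})\big)$, for distinct values of $k$ with $i+4^{k+1}\le n$. All such terms are non-negative, and their sum over all these values of $k$ telescopes. By (20), it is at most $\log M$.

The grand total is thus at most $n\log M$. There are at least $n/2$ values of $s$, so one of them has $D(s)\le2\log M$. For that value, (25) gives $3\log M\geq m(m-1)$. This proves Fact 4.
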